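\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\certify}{\textsc{Certify}}

\title{Active learning of sparse halfspaces with bounded noise:\\ the price of not knowing the sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $s$-sparse halfspace in $\R^d$ can be actively learned from $\tilde O(s)$ labels under bounded noise of any fixed rate $\eta<\frac12$, provided that the learner is told $s$ [Zhang, Shen and Awasthi, 2020]. We ask what happens when it is not told $s$ and must decide by itself when to stop. For Gaussian data we show that the optimal label complexity becomes $\tilde\Theta(s+d^{1-1/m(\eta)})$, where $m(\eta)$ is an integer. Knowing the sparsity is unnecessary exactly when $\eta<\frac13$. At $\eta=\frac13$ the price of not knowing it jumps to $\sqrt d$, and at $\eta\approx0.435$ it jumps again. There are infinitely many jumps: $m(\eta)=\exp(\Theta(\sqrt{L\ln L}))$ as $\eta\to\frac12$, where $L=\ln\frac1{1-2\eta}$. The upper bound is attained in polynomial time. The lower bound is information-theoretic, and holds for fully adaptive learners with a pool of polynomially many unlabeled examples. Under any isotropic log-concave distribution, the price is still sublinear in $d$ for every $\eta<\frac12$.
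\end{abstract}

\section{Introduction}

Sparsity allows a linear classifier to be learned from far fewer labels than there are features. In applications, however, the number of relevant features is a guess, and the target may not be sparse at all. This paper determines how much of the saving survives when the learner has to check the guess.

{\bfseries Learning with known sparsity.}
Under bounded (Massart) noise, the label of each example is flipped with its own unknown probability, which is at most $\eta<\frac12$. Awasthi et al.~\cite{ABHZ16} and Zhang~\cite{Z18} gave attribute-efficient learners in this model. Zhang, Shen and Awasthi~\cite{ZSA20} then reached $\tilde O(s/(1-2\eta)^4)$ labels for all noise rates and all isotropic log-concave distributions. Each of these algorithms takes $s$ as an input.

{\bfseries Learning with unknown sparsity.}
Without that input, the safe choice is $s=d$, which costs $\tilde O(d/(1-2\eta)^2)$ labels~\cite{YZ17,ZL21}. The usual remedy is to try $s=1,2,4,\dots$ and stop when the current classifier passes validation. This works for noiseless labels, where the best possible error is known. Under bounded noise, the Bayes error can lie anywhere in $[0,\eta]$. An observed error of $\eta$ may mean that the classifier is optimal, or that a better classifier uses more features.

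\vspace{0.1in}
This leads to two questions. The {\em first} is for which noise rates a learner that is correct on all targets can stop after $\tilde O(s)$ labels on $s$-sparse ones. The {\em second} is how many labels it needs at the other noise rates, and in particular whether it can ever avoid paying for all $d$ features.

\subsection{Summary of our contributions}

For Gaussian data we answer both questions up to logarithmic factors (Table~\ref{tb:comp}). The label complexity is $\tilde\Theta(s+d^{1-1/m(\eta)})$ for an integer $m(\eta)$ given in Definition~\ref{def:m}. We compute the first two jumps of $m(\eta)$ exactly, and we determine $\ln m(\eta)$ up to a constant factor as $\eta\to\frac12$. Thus the noise rate, which affects only the constant when $s$ is known, controls the exponent of $d$ when $s$ is unknown. The lower bound holds already when the target is the first coordinate and the required excess error is a constant.

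For general isotropic log-concave distributions we obtain $\tilde O(s+d^{1-c(\eta)})$ labels with $c(\eta)>0$. We know of no earlier bound that is sublinear in $d$ for unknown sparsity and arbitrary bounded noise. Appendix~\ref{app:rw} discusses the closest work in statistics and property testing.

\begin{table}[t]
\caption{Label complexity at a fixed noise rate $\eta$. The lower bounds are for a small constant excess error and polynomially many unlabeled examples.}\label{tb:comp}
\centering
\begin{tabular}{lcccc}
\toprule
Work & Needs $s$? & Distribution & Noise rate & Labels\\
\midrule
\cite{ZSA20} & yes & log-concave & any & $\tilde O(s)$\\
\cite{ZSA20,ZL21} & no & log-concave & any & $\tilde O(d)$\\
{\bf This work} & no & log-concave & any & $\tilde O(s+d^{1-c(\eta)})$\\
{\bf This work} & no & Gaussian & $[0,1/3)$ & $\tilde\Theta(s)$\\
{\bf This work} & no & Gaussian & $[1/3,0.435\ldots)$ & $\tilde\Theta(s+\sqrt d)$\\
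{\bf This work} & no & Gaussian & any & $\tilde\Theta(s+d^{1-1/m(\eta)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An overview of our techniques}

{\bfseries 1) A stopping rule from half of a band.}
The algorithm of~\cite{ZSA20} samples from a thin band around its current hyperplane. We look at the positive half of that band. If the hyperplane is accurate, the expected label is positive almost everywhere there. Otherwise it changes sign across an unknown hyperplane through the origin. For Gaussian data, the mean label is essentially at least $1-2\eta$ in the first case and at most $\eta$ in the second, which explains the threshold $\frac13$. Beyond it we use the length of the averaging vector $\E[yx]$, and then higher rotation-invariant statistics indexed by trees. A tree with $k$ vertices costs $d^{1-1/k}$ labels to estimate.

{\bfseries 2) A lower bound that allows adaptive queries.}
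With more than $\sqrt d$ labels, both hard instances can be told apart from pure noise, so we compare them directly along a path. We differentiate the probability of each transcript and integrate by parts in the hidden directions. This is an identity for fixed query points, so adaptivity does not affect it. The small trees in the expansion cancel. The remaining terms are iterated martingale sums, which are small for every query strategy.

{\bfseries 3) Hiding the target behind a chain of directions.}
The adversary can arrange $r$ directions so that each becomes visible only through high-degree polynomials in the previous ones. This defeats all trees of size $r^{r-2}$, and is possible once $\ln\frac1{1-2\eta}\gtrsim r^2\ln r$. Conversely, we show that defeating trees of this size forces a bounded reweighting of the Gaussian to be very thin in about $r$ directions at once. A volume argument then gives a matching bound.

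\section{Preliminaries}

{\bfseries The learning model.}
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $D_X$. The learner draws unlabeled examples from $D_X$ and may query the label of any example drawn so far. Each example carries one label, so repeating a query gives nothing new. The excess error of a classifier is its error minus the Bayes error. We write $\theta(w,u)$ for the angle between two vectors and $\gamma=1-2\eta$.

The learner knows $\eta$, which is fixed. The constants $c,C>0$ may change from line to line and, outside Theorem~\ref{thm:m} and its proof, may depend on $\eta$. The notation $\tilde O$ also hides fixed powers of $\ln\frac d{\epsilon\delta}$.

\begin{assumption}\label{a:bn}
There is a unit vector $u$ with $\E[y\mid x]\sign(u\cdot x)\ge\gamma$ for almost every $x$. Its sparsity $s=\|u\|_0$ is arbitrary and unknown.
\end{assumption}

\begin{assumption}\label{a:lc}
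$D_X$ is log-concave, with mean zero and identity covariance.
\end{assumption}

We call $D$ {\em Gaussian} if $D_X=N(0,I_d)$. Under Assumption~\ref{a:lc}, two homogeneous halfspaces at angle $\theta$ disagree with probability $\Theta(\theta)$~\cite{BL13}. The excess error of $w$ therefore lies between $c\,\theta(w,u)$ and $C\theta(w,u)$, and the main result of~\cite{ZSA20} can be stated as follows.

\begin{lemma}[\cite{ZSA20}]\label{lem:base}
Under Assumptions~\ref{a:bn} and~\ref{a:lc}, there is a polynomial-time algorithm that, given $s'\ge s$, returns a unit vector $w$ with $\theta(w,u)\le\epsilon$ from $\tilde O(s')$ labels and $\tilde O(s'/\epsilon)$ unlabeled examples, with probability $1-\delta$.
\end{lemma}

{\bfseries Tree moments.}
Let $z$ be a standard Gaussian vector with density $\varphi$. Let $\He_j=(-1)^j\nabla^j\varphi/\varphi$ be the $j$-th Hermite tensor, and put $h^{(j)}=\E[h(z)\He_j(z)]$ for bounded $h$. If the root of a tree $T$ has child subtrees $T_1,\dots,T_j$, where $j\ge0$, define a vector and a number by
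\begin{equation}\label{eq:tree}
\mu_T(h)=h^{(j+1)}[\mu_{T_1},\dots,\mu_{T_j},\,\cdot\,],\qquad
\tau_T(h)=h^{(j)}[\mu_{T_1},\dots,\mu_{T_j}].
\end{equation}
Equivalently, $\tau_T(h)$ is obtained by placing $h^{(\deg v)}$ at every vertex $v$ and contracting along the edges. It does not depend on the root, and is unchanged by rotations and by adding unused variables. The trees with one and two vertices give $\E h$ and $\|\E[hz]\|^2$. We write $|T|$ for the number of vertices.

{\bfseries The exponent.}
Consider two classes of measurable functions, in any finite dimension:
\[
\F_0=\{h:\gamma\le h\le1\},\qquad
\F_1=\{h:\gamma\le h(z)\sign(v\cdot z)\le1\text{ for some unit }v\}.
\]

\begin{definition}\label{def:m}
Let $M_i^k=\{(\tau_T(h))_{|T|\le k}:h\in\F_i\}$. Then $m(\eta)$ is the least $k$ with $M_0^k\cap M_1^k=\emptyset$.
\end{definition}

The classes grow with $\eta$, so $m$ is nondecreasing. It is finite by Theorem~\ref{thm:m}. The sets $M_i^k$ are compact by Lemma~\ref{lem:compact}, so $M_0^m$ and $M_1^m$ are at a positive $\ell_\infty$ distance $\Delta$. Fix a finite $\Delta/8$-net $\mathcal N\subset M_0^m$. The objects $m,\Delta,\mathcal N$ depend only on $\eta$ and are built into the algorithm.

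\section{Main Algorithm}

Algorithm~\ref{alg:main} doubles its guess of the sparsity until \certify\ accepts. We may assume $\epsilon\le c\gamma$ for a small $c$. The constant $c_0$ comes from Theorem~\ref{thm:certify}.

\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\epsilon$, failure probability $\delta$, noise rate $\eta$.
\STATE Let $j_0=\lceil\log_2d\rceil$ and $\delta'=\delta/(j_0+2)$.
\FOR{$j=0,1,\dots,j_0$}
\STATE Run the algorithm of Lemma~\ref{lem:base} with sparsity $\min(2^j,d)$, accuracy $c_0\epsilon$ and failure probability $\delta'$. Abort the run if it fails or exceeds its budget of labels, examples or time.
\STATE If it returns $w$ and $\certify(w,\epsilon,\delta')$ accepts, {\bf return} $w$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\certify}\label{alg:certify}
\begin{algorithmic}[1]
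\REQUIRE Unit vector $w$, accuracy $\epsilon$, failure probability $\delta'$.
\STATE Average $y\sign(w\cdot x)$ over $C\ln\frac2{\delta'}$ draws from $D$. Reject if the average is negative.\label{line:sign}
\STATE Let $b=c\epsilon$ and $n=\lceil Cd^{1-1/m}\rceil$. To obtain a pair $(z,y)$, draw examples until $0<w\cdot x\le b$, query the label $y$, and project $x$ onto $w^\perp$ to get $z$.
\STATE For every tree with $|T|\le m$, take the median of $C\ln\frac2{\delta'}$ independent copies of $\hat\tau_T$ from~\eqref{eq:est}.
\STATE Accept if the vector of medians is within $\Delta/2$ of $\mathcal N$ in $\ell_\infty$. Otherwise reject.
\end{algorithmic}
\end{algorithm}

{\bfseries The estimation procedure.}
Root $T$ anywhere and give each vertex its own block of $n$ fresh pairs $(z_i,y_i)$. Working from the leaves to the root, compute
\begin{equation}\label{eq:est}
\hat\mu_T=\frac1n\sum_{i=1}^ny_i\He_{j+1}(z_i)[\hat\mu_{T_1},\dots,\hat\mu_{T_j},\,\cdot\,],\qquad
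\hat\tau_T=\frac1n\sum_{i=1}^ny_i\He_j(z_i)[\hat\mu_{T_1},\dots,\hat\mu_{T_j}].
\end{equation}
Each summand requires a bounded number of inner products, so this takes time $O(nd)$.

\section{Performance Guarantees}

\begin{theorem}[Main result]\label{thm:main}
Let $D$ be Gaussian and satisfy Assumption~\ref{a:bn}. With probability $1-\delta$, Algorithm~\ref{alg:main} returns a halfspace with excess error at most $\epsilon$, runs in polynomial time, and uses $\tilde O(s+d^{1-1/m(\eta)})$ labels and $\tilde O((s+d^{1-1/m(\eta)})/\epsilon)$ unlabeled examples.
\end{theorem}

{\bfseries Certification step.}
Theorem~\ref{thm:main} rests on the following guarantee, which makes no use of sparsity. Both are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Certification]\label{thm:certify}
There is $c_0>0$ such that, for $D$ as above and every unit $w$, the following holds with probability $1-\delta'$. \certify\ accepts if $\theta(w,u)\le c_0\epsilon$ and rejects if $\theta(w,u)\ge\epsilon$. It uses $O(d^{1-1/m}\ln\frac2{\delta'})$ labels and $O(\epsilon^{-1}d^{1-1/m}\ln\frac2{\delta'})$ unlabeled examples.
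\end{theorem}

{\bfseries Optimality.}
The next theorem, proved in Appendix~\ref{app:lower}, places no restriction on running time or on the form of the output.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eta\in[\frac13,\frac12)$, $\epsilon<\gamma/4$ and $N\ge d\ge C$. Suppose that, on every Gaussian $D$ satisfying Assumption~\ref{a:bn}, a learner outputs a classifier of excess error above $\epsilon$ with probability at most $\frac1{10}$. Suppose also that, whenever $u=e_1$, it returns a classifier within $N$ unlabeled examples and $n$ labels with probability at least $\frac23$. Then
\[
n\ \ge\ c\,d^{1-1/m(\eta)}/\ln^3N .
\]
\end{theorem}

The term $s$ is needed for the usual reason. There are $2^{\Omega(s)}$ many $s$-sparse halfspaces with pairwise disagreement at least $\frac13$, and once the pool and the coins are fixed, $n$ labels allow at most $2^n$ outputs. Hence $n=\Omega(s)$ when $\epsilon<\frac16$, even without noise.

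{\bfseries The exponent.}
Let $\Phi$ be the standard normal distribution function and $I=\varphi\circ\Phi^{-1}$. The following theorem is proved in Appendix~\ref{app:m}.

\begin{theorem}[Thresholds and growth]\label{thm:m}
The integer $m(\eta)$ is finite for all $\eta<\frac12$. Moreover:
\begin{enumerate}
\item $m(\eta)=1$ if and only if $\eta<\frac13$.
\item $m(\eta)=2$ if and only if $\frac13\le\eta<\eta_2$, where $\eta_2\approx0.435$ is the unique solution in $(\frac13,\frac12)$ of $\frac{1-\eta}\eta\varphi(0)=2I\big(\frac{3\eta-1}{4\eta}\big)$.
\item There are absolute constants $c,C>0$ such that, whenever $L=\ln\frac1{1-2\eta}\ge C$,
\[
c\sqrt{L\ln L}\ \le\ \ln m(\eta)\ \le\ C\sqrt{L\ln L}.
\]
\end{enumerate}
\end{theorem}

{\bfseries Log-concave distributions.}
A different test statistic, given in Appendix~\ref{app:lc}, covers the full setting of~\cite{ZSA20}. It does not require knowledge of $D_X$.

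\begin{theorem}\label{thm:lc}
For every $\eta<\frac12$ there are an integer $m'$ and a polynomial-time algorithm that satisfies the conclusion of Theorem~\ref{thm:main}, with $m'$ in place of $m(\eta)$, for all $D$ satisfying Assumptions~\ref{a:bn} and~\ref{a:lc}.
\end{theorem}

\subsection{Implication for supervised learning}

Algorithm~\ref{alg:main} can be run on a stream of labeled examples, which gives a sample complexity of $\tilde O((s+d^{1-1/m})/\epsilon)$. Theorem~\ref{thm:lower} with $N=d$ applies to supervised learners. For a small constant $\epsilon$, the supervised sample complexity with unknown sparsity is therefore also $\tilde\Theta(s+d^{1-1/m(\eta)})$ on Gaussian data.

\section{Conclusion and Discussion}

At noise rates of $\frac13$ and above, recognizing that a sparse halfspace is optimal takes polynomially many labels in $d$, although finding it takes polylogarithmically many. Recognition is nevertheless cheaper than learning a dense halfspace at every fixed noise rate. We have not tracked how the constant factors depend on $\eta$, and we do not know whether $m(\eta)$ takes every integer value. For the class of all isotropic log-concave distributions, Theorems~\ref{thm:lower} and~\ref{thm:lc} place the optimal exponent in $[1-1/m(\eta),1)$. Its exact value is open.

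\appendix

\section{Additional Related Works}\label{app:rw}

Balcan, Hanneke and Vaughan~\cite{BHV10} showed that an active learner may find a good classifier long before it can verify it. In sparse linear regression, Nickl and van de Geer~\cite{NG13} showed that confidence sets cannot fully adapt to the sparsity, and Verzelen and Gassiat~\cite{VG18} estimated the signal-to-noise ratio with unknown sparsity. The sample size $\sqrt d$ is a familiar threshold in that literature. Goel et al.~\cite{GKSV25} certify optimality for Gaussian halfspaces without trusting the Massart assumption, using polynomially many samples. We trust the noise assumption and aim for sublinear cost.

The closest techniques come from sublinear estimation. Balcan et al.~\cite{BBBY12} test noiseless halfspaces by estimating $\|\E[yx]\|^2$ from $\tilde O(\sqrt d)$ labels, and prove a lower bound of $\tilde\Omega(d^{1/3})$ for active testers. Kong and Valiant~\cite{KV18} obtain rates of the form $d^{1-1/k}$, with lower bounds for passive samples, for estimating the noise level in linear regression with unknown covariance. Our estimator~\eqref{eq:est} is a tree-shaped version of their path-shaped statistics.

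Several other tools are borrowed. Tree expansions are standard in the analysis of message passing~\cite{BLM15}. Identity~\eqref{eq:stein} is the generator form of Stein's method~\cite{Bar90}. Near-orthogonality of all small subsets of a pool is used in~\cite{BBBY12,DKM24}. Nonnegative polynomial reweighting and moment matching by duality were applied to Massart noise in~\cite{DKKTZ22}.

\section{The Structure of Tree Moments}

\begin{lemma}\label{lem:compact}
For every $k$ there is $R$ such that each point of $M_i^k$ is attained by a function in $\F_i$ on $\R^R$. The sets $M_i^k$ are compact. If $|h|,|h'|\le1$, then $|\tau_T(h)-\tau_T(h')|\le C_T\|h-h'\|_2$ in every dimension.
\end{lemma}
\begin{proof}
Let $W$ be spanned by the $\mu_T(h)$ with $|T|\le k$, together with $v$ if $i=1$. Its dimension is at most some $R=R(k)$. The function $h_W=\E[h\mid\Pi_Wz]$ is in $\F_i$, and its Hermite tensors are the restrictions of those of $h$ to $W$. By induction in~\eqref{eq:tree}, it has the same $\mu_T$ and $\tau_T$ for $|T|\le k$.

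On $\R^R$, and with $v=e_1$, each class is bounded, closed and convex in $L^2$, hence weakly compact. The tensors $h^{(j)}$ are weakly continuous, so $M_i^k$ is compact. Finally, $\|h^{(j)}\|_F\le\sqrt{j!}\,\|h\|_2$ by Bessel's inequality, and a tree contraction is multilinear and bounded by the product of the Frobenius norms.
\end{proof}

\begin{lemma}\label{lem:align}
If $M_0^k\cap M_1^k\ne\emptyset$, there are $h_0\in\F_0$ and $h_1\in\F_1$ on $\R^R$ such that, for $h_\lambda=(1-\lambda)h_0+\lambda h_1$, neither $\mu_T(h_\lambda)$ with $|T|\le k/2$ nor $\tau_T(h_\lambda)$ with $|T|\le k$ depends on $\lambda$.
\end{lemma}
\begin{proof}
Take $h_0,h_1$ with equal tree moments up to size $k$. The inner product $\mu_T\cdot\mu_{T'}$ is the moment of the tree obtained by joining the two roots with an edge. So the two families $(\mu_T)_{|T|\le k/2}$ have the same Gram matrix, and they coincide after a rotation of $h_0$. Since~\eqref{eq:tree} is linear in the tensor at the root, induction shows that $h_\lambda$ has the same vectors. Every tree with at most $k$ vertices can be rooted so that all child subtrees have size at most $k/2$. With this root, $\tau_T(h_\lambda)$ is affine in $\lambda$, and its values at $0$ and $1$ are equal.
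\end{proof}

\section{Analysis of Certification: Proofs of Theorems~\ref{thm:main} and~\ref{thm:certify}}\label{app:upper}

Under Assumption~\ref{a:lc}, every two-dimensional marginal has a density between $c\one\{\|x\|\le\frac19\}$ and $Ce^{-c\|x\|}$~\cite{LV07,KLT09}. Let $b\le\frac1{18}$ and condition on $0<w\cdot x\le b$, an event of probability $\Theta(b)$. Let $\nu$ be the conditional law of $z$ and $h(z)$ the conditional mean of $y$ given $z$. For every unit $v\perp w$, the pair $(w\cdot x,v\cdot z)$ has conditional density at most $Cb^{-1}e^{-c|v\cdot z|}$, and
\begin{equation}\label{eq:nu}
c\one\{|t|\le\tfrac1{18}\}\ \le\ \text{density of $v\cdot z$ at $t$}\ \le\ Ce^{-c|t|}.
\end{equation}
If $D$ is Gaussian, $\nu$ is the standard Gaussian on $w^\perp$.

\begin{lemma}\label{lem:band}
Let $\theta=\theta(w,u)$. If $\theta<\frac\pi2$, some $h_0\in\F_0$ has $\|h-h_0\|_{L^2(\nu)}^2\le Cb^{-1}\tan\theta$. If $0<\theta<\pi$, some $h_1\in\F_1$ has $\|h-h_1\|^2_{L^2(\nu)}\le Cb/\sin\theta$.
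\end{lemma}
\begin{proof}
Write $u=w\cos\theta+v\sin\theta$ with a unit $v\perp w$. Let $h_0(z)\in[\gamma,1]$ be the conditional mean of $|\E[y\mid x]|$ given $z$, and let $h_1=h_0\sign(v\cdot z)$. Then $\|h-h_0\|^2\le4\PP(u\cdot x<0)$, and this event implies $w\cdot x\le|v\cdot z|\tan\theta$. Also $\|h-h_1\|^2\le4\PP(\sign(u\cdot x)\ne\sign(v\cdot z))$, and this event implies $|v\cdot z|\le b/\sin\theta$. Apply the density bounds.
\end{proof}

\begin{lemma}\label{lem:est}
In~\eqref{eq:tree} and~\eqref{eq:est}, let $z\sim\nu$ and replace $\He_j$ by any symmetric tensors $A_j(z)$ satisfying $\E(A_j(z)[a_1,\dots,a_j])^2\le C_j\prod_l\|a_l\|^2$. Let $\omega=1+d/n$. Then $\E\hat\tau_T=\tau_T$ and $\Var\hat\tau_T\le C_T\,\omega^{|T|-1}/n$.
\end{lemma}
\begin{proof}
Unbiasedness follows from multilinearity and the independence of the blocks. We show by induction that $\Var(a\cdot\hat\mu_T)\le C\omega^{|T|-1}/n$ for unit $a$. Since $\|\mu_T\|\le C$, summing this over a basis gives $\E\|\hat\mu_T\|^2\le C\omega^{|T|}$.

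Given the children's estimates, the variance of $a\cdot\hat\mu_T$ is at most $\frac Cn\prod_l\|\hat\mu_{T_l}\|^2$. This has expectation at most $C\omega^{|T|-1}/n$. The conditional mean, as a function of the $l$-th child alone, is $a'\cdot\hat\mu_{T_l}$ with $\|a'\|\le C\prod_{l'\ne l}\|\hat\mu_{T_{l'}}\|$. By the Efron--Stein inequality its variance is at most $C\omega^{|T|-2}/n$. This completes the induction. The same two bounds apply to $\hat\tau_T$.
\end{proof}

For Gaussian $\nu$, the Hermite tensors satisfy the hypothesis with $C_j=j!$.

\begin{proof}[Proof of Theorem~\ref{thm:certify}]
We have $\omega^{m-1}/n\le2^m(1/n+d^{m-1}/n^m)$, which is an arbitrarily small constant by the choice of $n$. By Lemma~\ref{lem:est} and Chebyshev's inequality, all medians are within $\Delta/8$ of $\tau_T(h)$ with probability $1-\delta'/3$.

Choose the constant in $b=c\epsilon$ small, and then $c_0$ smaller. By Lemmas~\ref{lem:band} and~\ref{lem:compact}, the tree moments of $h$ are within $\Delta/8$ of $M_0^m$ if $\theta\le c_0\epsilon$, and within $\Delta/8$ of $M_1^m$ if $\epsilon\le\theta\le\pi-\epsilon$. The distance from the medians to $\mathcal N$ is then at most $3\Delta/8$ in the first case and at least $3\Delta/4$ in the second.

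Since $\epsilon\le c\gamma$, the mean of $y\sign(w\cdot x)$ is at least $\gamma/2$ when $\theta\le\epsilon$ and at most $-\gamma/2$ when $\theta\ge\pi-\epsilon$. With probability $1-\delta'/3$, line~\ref{line:sign} passes in the former case and rejects in the latter. The count of unlabeled examples follows from a Chernoff bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability $1-\delta$, every call to \certify\ behaves as in Theorem~\ref{thm:certify}, and the run with $j=\lceil\log_2s\rceil$ succeeds if it is reached. The algorithm then stops by that round, and its output satisfies $\theta(w,u)<\epsilon$. The excess error is at most $\theta(w,u)/\pi$. Summing the budgets of the rounds gives the stated bounds.
\end{proof}

\section{Analysis of Adaptive Learners: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $m=m(\eta)\ge2$. Let $\ell=\ln N$, and suppose for a contradiction that $n\ell^3\le c_1d^{1-1/m}$ for a small constant $c_1$. The other constants do not depend on $c_1$.

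\subsection{Two families of instances}

Take $h_\lambda$ on $\R^R$ from Lemma~\ref{lem:align} with $k=m-1$. Let $U\in\R^{(d-1)\times R}$ have independent $N(0,1)$ entries. For $x=(x_1,x')$ put $\hat z=\sign(x_1)x'/\|x'\|$, and define
\[
\E[y\mid x]=\sign(x_1)\,h_\lambda(U^\top\hat z).
\]
For $\lambda=0$, Assumption~\ref{a:bn} holds with $u=e_1$. For $\lambda=1$, it holds with $u$ proportional to $(0,Uv)$, where $v$ is the direction of $h_1$. These two halfspaces are orthogonal, so they disagree with probability $\frac12$.

Let $\mathcal E$ be the event that the learner stops within its budget and outputs a classifier whose disagreement with $\sign(x_1)$ is below $\frac14$. Excess error at most $\epsilon$ implies disagreement at most $\epsilon/\gamma<\frac14$ with the target. Hence $\mathcal E$ has probability at least $\frac23-\frac1{10}$ for $\lambda=0$ and at most $\frac1{10}$ for $\lambda=1$. This is impossible if $n=0$, so assume $n\ge1$.

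Give the learner all $N$ examples in advance, and let $K_{ab}=\hat z_a\cdot\hat z_b$. Gaussian singular value bounds~\cite[Theorem 4.6.1]{Ver18} and a union bound show that, with probability $0.99$, every principal submatrix with $|S|\le n+1$ satisfies $\|K_S-I\|\le C\sqrt{|S|\ell/d}$. For small $c_1$ this implies
\begin{equation}\label{eq:pool}
|K_{ab}|\le C\sqrt{\ell/d}\quad(a\ne b),\qquad \|K_S-I\|<\sigma^2:=2^{-m-3}/\ell\quad(|S|\le n+1).
\end{equation}
Fix such a pool and the learner's coins. We may assume that it queries exactly $n$ distinct indices $a_1,\dots,a_n$. From now on $y_t$ denotes the $t$-th label multiplied by the sign of the first coordinate of its example. Then $a_t$ is a function of $y_1,\dots,y_{t-1}$. Let $P_\lambda$ be the law of $y\in\{\pm1\}^n$, averaged over $U$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_y|\partial_\lambda P_\lambda(y)|\le Cc_1\qquad(0\le\lambda\le1),
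\end{equation}
since the two probabilities of $\mathcal E$ then differ by at most $0.01+Cc_1$.

\subsection{Smoothing}

For a fixed set $S$ of at most $n+1$ indices, $(U^\top\hat z_a)_{a\in S}$ is Gaussian with covariance $K_S\otimes I_R$. By~\eqref{eq:pool}, it has the law of a centered Gaussian family $(\Gamma(a))_{a\in S}$ with covariance $(K_S-(1-\sigma^2)I)\otimes I_R$, plus independent noise of variance $1-\sigma^2$. Let $H$ be $h_\lambda$ convolved with $N(0,(1-\sigma^2)I_R)$. Both $H$ and $\partial_\lambda H$ have bounded derivatives of each order, uniformly in $\lambda$ and $\sigma$. Writing $\Gamma_t=\Gamma(a_t)$, we have
\begin{equation}\label{eq:P}
P_\lambda(y)=\E_y\prod_{t=1}^n\frac{1+y_tH(\Gamma_t)}2 ,
\end{equation}
where $\E_y$ is the Gaussian expectation for the fixed indices that $y$ determines.

Let $\mathbf E$ denote expectation under the following process. At step $t$, draw $\Gamma_t$ from its Gaussian conditional law given $\Gamma_1,\dots,\Gamma_{t-1}$, and then draw $y_t$ with mean $H(\Gamma_t)$. The joint density of $(y,\Gamma)$ is the Gaussian density of $\E_y$ times the product in~\eqref{eq:P}. The norms $\|\cdot\|_p$ below refer to this process.

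\begin{lemma}\label{lem:B}
Let $B=\max_t(1-|H(\Gamma_t)|)^{-1}$. Then $\|B\|_{2^m\ell}\le C$.
\end{lemma}
\begin{proof}
For $\xi\sim N(0,\sigma^2I_R)$ we have $\E H(\xi)=\E h_\lambda=\E h_1\in[-\eta,\eta]$. Thus $|H(0)|\le\eta+C\sigma\le\frac34$ for large $d$. A Gaussian change of mean and Cauchy--Schwarz give $(1\pm H(0))^2\le2(1\pm H(g))e^{2\|g\|^2}$ for all $g$. Hence $B\le32\max_te^{2\|\Gamma_t\|^2}$.

Let $\phi(g)=e^{\|g\|^2/(4\sigma^2)}$. For a pool index $a$, let $Z_t(a)$ be the conditional mean of $\phi(\Gamma(a))$ given $\Gamma_1,\dots,\Gamma_t$, computed in the Gaussian law on $\{a,a_1,\dots,a_t\}$. These Gaussian laws are consistent and $a_t$ is determined by the past, so $Z_t(a)$ is a martingale. It starts at $2^{R/2}$. Therefore $\mathbf E\sum_t\phi(\Gamma_t)\le\sum_a\mathbf EZ_n(a)=2^{R/2}N$. The claim follows because $1/(4\sigma^2)=2\cdot2^m\ell$.
\end{proof}

\subsection{Diagrams}

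A {\em diagram} $F$ is a connected loopless multigraph on $\{1,\dots,V\}$, with a smooth function $f_v$ on $\R^R$ at each vertex. Its value is
\[
\val_F(y)=\sum_{i}\ \prod_{\text{edges }vv'}K_{a_{i(v)}a_{i(v')}}\ \E_y\Big[\prod_v\frac{y_{i(v)}f_v(\Gamma_{i(v)})}2\prod_{t\notin\operatorname{im}i}\frac{1+y_tH(\Gamma_t)}2\Big],
\]
where $i$ ranges over the injections $[V]\to[n]$. By~\eqref{eq:P}, $\partial_\lambda P_\lambda$ is the value of a single vertex carrying $\partial_\lambda H$.

\begin{lemma}\label{lem:mart}
If $F$ has $V\le m$ vertices and $E\le V$ edges, and all $|f_v|\le C$, then $\sum_y|\val_F(y)|\le C(n\ell^3)^{V/2}d^{-E/2}$.
\end{lemma}
\begin{proof}
Put $\chi_{v,t}=y_tf_v(\Gamma_t)/(1+y_tH(\Gamma_t))$. It has mean zero given the past and $\Gamma_t$, and $|\chi_{v,t}|\le CB$.

A {\em pinning} $\pi$ is an injection from some of the vertices into the pool $[N]$. The other vertices are {\em free}. Consider the injective extensions $\bar\pi$ of $\pi$ that send each free vertex $v$ to some $a_{i(v)}$ with $i(v)\le t$, and define
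\[
W_t(\pi)=\sum_{\bar\pi}\ \prod_{\text{edges }vv'}K_{\bar\pi(v)\bar\pi(v')}\prod_{v\text{ free}}\chi_{v,i(v)} .
\]
Then $\sum_y|\val_F(y)|\le\mathbf E|W_n(\emptyset)|$. If $\pi$ has a free vertex, $W_t(\pi)$ is a martingale starting at zero, because
\[
W_t(\pi)-W_{t-1}(\pi)=\one\{a_t\notin\operatorname{im}\pi\}\sum_{v\text{ free}}\chi_{v,t}\,W_{t-1}(\pi\cup\{v\mapsto a_t\}).
\]
Let $Y_j$ be the maximum of $|W_t(\pi)|$ over $t\le n$ and all pinnings with $j$ free vertices. By~\eqref{eq:pool}, $Y_0\le C(\ell/d)^{E/2}$. With $j\ge1$ free vertices, the increments are bounded by $CBY_{j-1}$.

For $p\ge2$, the inequalities of Burkholder~\cite{Bur88} and Doob bound the $L^p$ norm of a martingale's maximum by $Cp$ times that of its square function. Take $p_j=2^{m-j}\ell$. There are at most $(N+1)^V$ pinnings, so by Cauchy--Schwarz and Lemma~\ref{lem:B},
\[
\|Y_j\|_{p_j}\le(N+1)^{V/p_j}\,Cp_j\sqrt n\,\|B\|_{2p_j}\|Y_{j-1}\|_{2p_j}\le C\ell\sqrt n\,\|Y_{j-1}\|_{p_{j-1}} .
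\]
Iterating gives $\mathbf EY_V\le C(\ell\sqrt n)^V(\ell/d)^{E/2}$. Now use $E\le V$.
\end{proof}

\begin{lemma}\label{lem:expand}
$\partial_\lambda P_\lambda$ is a sum of at most $C$ diagram values, with all $|f_v|\le C$. Each diagram either is a tree with $m$ vertices or has $2\le V=E<m$.
\end{lemma}
\begin{proof}
For $\xi\sim N(0,\sigma^2I_R)$ and $\alpha\in[R]$, let
\[
\mathcal S_\alpha f(g)=\int_0^1\E\,(\partial_\alpha f)\big(\rho g+\sqrt{1-\rho^2}\,\xi\big)\,d\rho .
\]
This operator preserves boundedness of all derivatives. Differentiating $\E f(\rho g+\sqrt{1-\rho^2}\xi)$ in $\rho$ gives $f(g)-\E f(\xi)=\sum_\alpha(g_\alpha-\sigma^2\partial_\alpha)\mathcal S_\alpha f(g)$. If $\Psi$ depends only on the $\Gamma_{t'}$ with $t'\ne t$, Gaussian integration by parts now yields
\begin{equation}\label{eq:stein}
\E_y[f(\Gamma_t)\Psi]=\E f(\xi)\,\E_y\Psi+\sum_{t'\ne t}\sum_\alpha K_{a_ta_{t'}}\E_y\Big[\mathcal S_\alpha f(\Gamma_t)\frac{\partial\Psi}{\partial\Gamma_{t',\alpha}}\Big].
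\end{equation}
Applied at a vertex $v$, this splits a diagram into diagrams of three kinds.
\begin{enumerate}
\item $f_v$ becomes the constant $\E f_v(\xi)$. We then call $v$ {\em closed}.
\item $f_v$ becomes $\mathcal S_\alpha f_v$, and $v$ gets a new child, numbered $V+1$, carrying $\partial_\alpha H$.
\item $f_v$ becomes $\mathcal S_\alpha f_v$, and $v$ gets a new edge to an existing vertex $v'$, whose function becomes $\partial_\alpha f_{v'}$.
\end{enumerate}
Start from the single vertex carrying $\partial_\lambda H$, and always expand the lowest-numbered vertex that is not closed. Stop after a step of the third kind, on reaching $m$ vertices, or when all vertices are closed. This takes at most $2m$ steps. The first two stopping rules give the diagrams in the statement. We show that the fully closed diagrams sum to zero.

Every rooted tree with ordered children and fewer than $m$ vertices arises exactly once for each assignment of indices $\alpha$ to its edges. If $\partial^J$ is a derivative of order $j$, then $\E\,\partial^J\mathcal S_\alpha f(\xi)=\frac1{j+1}\E\,\partial^J\partial_\alpha f(\xi)$. So a vertex that starts with $f$ and acquires $j$ children closes with the constant
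\[
\E\,\mathcal S_{\alpha_j}\cdots\mathcal S_{\alpha_1}f(\xi)=\frac1{j!}\,\E\,\partial_{\alpha_1}\cdots\partial_{\alpha_j}f(\xi).
\]
Moreover, $\E\nabla^jH(\xi)=h_\lambda^{(j)}$.

Group the terms by the unrooted tree $T$ that the injection $i$ draws on a subset of $[n]$. Within a group, the terms differ only in the constants at their vertices. For a given root, the orderings of the children cancel the factorials. The sum over edge indices is then the contraction defining $\tau_T(h_\lambda)$, with $\partial_\lambda h_\lambda$ in place of $h_\lambda$ at the root. Summing over roots gives $\partial_\lambda\tau_T(h_\lambda)$, which vanishes by Lemma~\ref{lem:align}.
\end{proof}

By Lemma~\ref{lem:mart} and $n\ell^3\le c_1d^{1-1/m}$, each diagram in Lemma~\ref{lem:expand} contributes at most $Cc_1^{V/2}\le Cc_1$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:lower}.\qed

\section{Analysis of the Exponent: Proof of Theorem~\ref{thm:m}}\label{app:m}

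In this appendix all constants are absolute, and $\E$ is over the standard Gaussian.

\subsection{The first two thresholds}

The possible means are $M_0^1=[1-2\eta,1]$ and $M_1^1=[-\eta,\eta]$. This proves item 1.

For item 2, let $\eta\ge\frac13$ and $q_0=\gamma/(1-\gamma)$. A common mean has the form $(1-\gamma)q$ with $q_0\le q\le\frac12$. Write $h_0=\gamma+(1-\gamma)f$ with $0\le f\le1$ and $\E f=q-q_0$. The norm $\|\E[h_0z]\|$ is largest when $f$ is the indicator of a halfspace. Mixing with a constant shows that it takes exactly the values in $[0,(1-\gamma)I(q-q_0)]$.

Next write $h_1=(\gamma+(1-\gamma)f)\sign(v\cdot z)$ with $0\le f\le1$ and $\E[f\sign(v\cdot z)]=q$. The quantity $\E[h_1\,v\cdot z]$ is smallest when $f=\one\{0\le v\cdot z\le\Phi^{-1}(\frac12+q)\}$, and then $\E[h_1z]$ is parallel to $v$. So the minimum of $\|\E[h_1z]\|$ is $2\gamma\varphi(0)+(1-\gamma)(\varphi(0)-I(\frac12-q))$.

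Thus $M_0^2$ meets $M_1^2$ if and only if $(1+2q_0)\varphi(0)\le I(q-q_0)+I(\frac12-q)$ for some $q$. Since $I$ is concave, the best $q$ makes the two arguments equal. The condition becomes $\frac{1-\eta}\eta\varphi(0)\le2I(\frac{3\eta-1}{4\eta})$. On $[\frac13,\frac12]$ the left side decreases, the right side increases, and they cross. This proves item 2.

\subsection{A chain of hidden directions}

Let $r$ be a large integer. We show that $m(\eta)>r^{r-2}$ whenever $L\ge Cr^2\ln r$. Taking $r=\lfloor c\sqrt{L/\ln L}\rfloor$ then gives the lower bound in item 3.

Work on $\R^r$. Let $\beta=r^{-3}$, $\xi_l=\sum_{i\le l}\beta^{l-i}z_i$ and $B_l=\{1\le\xi_l\le2\}$. Let $\cH_l$ be the space of polynomials in $z_1,\dots,z_l$ whose degree in each $z_i$ is at most $r^{l+1-i}$. Note that $\cH_l\subset\cH_{l+1}$.

\begin{lemma}\label{lem:remez}
There is $A\le r^{Cr}$ with the following property. If a linear functional $\Lambda$ on $\cH_l$ satisfies $|\Lambda p|\le M\,\E|p|$, then $\Lambda p=\E[gp]$ for a function $g(z_1,\dots,z_l)$ with $|g|\le AM\one_{B_l}$.
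\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, it suffices to show that $\E|p|\le A\,\E[|p|\one_{B_l}]$ on $\cH_l$.

A univariate polynomial of degree at most $n$ satisfies $\|p\|_2\le3^n\|p\|_1$, by Gaussian hypercontractivity and H\"older's inequality. By Cauchy--Schwarz, $\E[|p(t)|\one\{|t|>n\}]\le2^{-n}\E|p|$ for $n\ge8$. Apply this in each variable $z_i$ with $i<l$. At least half of $\E|p|$ then comes from the set where $|z_i|\le r^{l+1-i}$ for all $i<l$.

On that set $|\xi_l-z_l|\le1$, so $B_l$ restricts $z_l$ to a unit interval $Q\subset[0,3]$. For univariate $p$ of degree at most $r$, expand $p$ in the Legendre polynomials of $Q$. The coefficients are at most $(2r+1)\int_Q|p|$, and these polynomials are bounded by $(C+C|t|)^r$. Hence $\E|p|\le r^{Cr}\E[|p|\one_Q]$. Integrating over $z_1,\dots,z_{l-1}$ finishes the proof.
\end{proof}

Let $\zeta=\beta^r/4$. Let $\kappa$ be the multiple of $\one_{[-\zeta,\zeta]}$ with $\E\kappa=1$, and put $\varrho=\E[t^2\kappa(t)]\ge\zeta^2/4$. For $l=r-1,\dots,1$ in turn, define
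\[
M_l=1+2\sum_{i>l}\alpha_i,\qquad \alpha_l=\frac{4AM_l}\zeta,\qquad
F_l=\Big(\alpha_l\one_{B_l}-\frac{g_l\,z_{l+1}}\varrho\Big)\prod_{i=l+1}^r\kappa(z_i),
\]
where $g_l$ is given by Lemma~\ref{lem:remez} for the functional
\[
\Lambda_lp=\E\Big[\Big(\sign(\xi_r)+\sum_{i>l}F_i\Big)z_{l+1}\,p\Big].
\]
We check by downward induction that $0\le F_l\le2\alpha_l\one_{B_l}\prod_{i>l}\kappa(z_i)$. The bounds for larger indices and $\E\kappa=1$ give $|\Lambda_lp|\le M_l\E|p|$. So $|g_l|\le AM_l\one_{B_l}$, and $|g_lz_{l+1}|/\varrho\le\alpha_l\one_{B_l}$ when $|z_{l+1}|\le\zeta$, as required.

On the support of $F_l$ we have $\xi_r\ge\beta^r-2\zeta>0$. Hence $f_1=\sign(\xi_r)+\sum_lF_l$ satisfies $f_1\sign(\xi_r)\ge1$. Moreover,
\begin{equation}\label{eq:hide}
\E[f_1z_{l+1}p]=0\qquad(p\in\cH_l,\ 1\le l<r).
\end{equation}
Indeed, $F_l$ contributes $-\Lambda_lp$, and each $F_i$ with $i<l$ is even in $z_{l+1}$.

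Now let $g$ represent $p\mapsto\E[(1-\sign\xi_r)p]$ on $\cH_{r-1}$, with $|g|\le2A\one_{B_{r-1}}$. Define
\[
f_0=1+\E\Big[\sum_lF_l\Bigm|z_1,\dots,z_{r-1}\Big]-g .
\]
The term $F_{r-1}$ contributes $\alpha_{r-1}\one_{B_{r-1}}\ge|g|$, so $f_0\ge1$. Also $\E[f_0p]=\E[f_1p]$ on $\cH_{r-1}$. Since $M_l\le(1+8A/\zeta)^r$ and $\kappa\le C/\zeta$, both functions are bounded by $e^{Cr^2\ln r}$. If $L\ge Cr^2\ln r$, then $h_0=\gamma f_0\in\F_0$ and $h_1=\gamma f_1\in\F_1$.

It remains to compare their tree moments. For a rooted tree $T$ let $p_T=\He_j(z)[\mu_{T_1}(h_1),\dots,\mu_{T_j}(h_1)]$. Then $\tau_T(h_1)=\E[h_1p_T]$, and the $i$-th coordinate of $\mu_T(h_1)$ is $\E[h_1(z_ip_T-\partial_ip_T)]$.

We claim that if $|T|\le r^l$ with $1\le l\le r-2$, then $p_T\in\cH_l$ and $\mu_T(h_1)\in\operatorname{span}(e_1,\dots,e_l)$. Use induction on $|T|$. The children's vectors lie in this span, and a child whose vector has a nonzero $i$-th coordinate has at least $r^{i-1}$ vertices. There are at most $r^{l+1-i}$ such children, which bounds the degree of $p_T$ in $z_i$. So $p_T\in\cH_l$. For $i>l$ we have $\partial_ip_T=0$ and $p_T\in\cH_{i-1}$, so the $i$-th coordinate vanishes by~\eqref{eq:hide}. This proves the claim.

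Finally let $|T|\le r^{r-2}$. The polynomials $p_T$ and $z_ip_T-\partial_ip_T$ with $i<r$ lie in $\cH_{r-1}$, where $h_0$ and $h_1$ have equal moments. Also $\E[h_0z_rp_T]=0$, because $h_0$ does not depend on $z_r$. By induction, $\mu_T(h_0)=\mu_T(h_1)$ and $\tau_T(h_0)=\tau_T(h_1)$. Thus $m(\eta)>r^{r-2}$.

\subsection{No construction does better}

Let $L$ be large and suppose that $M_0^k\cap M_1^k\ne\emptyset$ with $k\ge4$. We show that $\ln k\le C\sqrt{L\ln L}$. This gives the upper bound in item 3 and, since $m$ is nondecreasing, finiteness for all $\eta$.

Take $h_0,h_1$ from Lemma~\ref{lem:align}, and let $v$ be the direction of $h_1$. For $j\le k'=\lfloor k/2\rfloor$, let $V_j$ be the span of the common vectors $\mu_T$ with $|T|\le j$. Let $\Pi_j$ be the projection onto $V_j$, and put $\psi_j=\|\Pi_jv\|$. We use two facts.

\begin{enumerate}
\item[(a)] If $a\in V_j$ is a unit vector, $p$ has degree $n\ge1$ and $nj+1\le k'$, then $\E[h_ip(a\cdot z)z]$ is the same for $i=0,1$ and lies in $V_{nj+1}$. To see this, expand $p$ in Hermite polynomials and use $\He_l(a\cdot z)z=\He_{l+1}(z)[a,\dots,a,\cdot]+l\,\He_{l-1}(a\cdot z)a$. Then expand $a$ in the vectors $\mu_T$.
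\item[(b)] If $q$ is a probability density with respect to a law under which $e\cdot z\sim N(0,\|e\|^2)$, then $\E[q\,e\cdot z]\le\|e\|\sqrt{2\ln\E q^2}$, with expectations under that law. This follows from the Gibbs variational inequality and $\E[q\ln q]\le\ln\E q^2$.
\end{enumerate}

Let $\mu=\E[h_0z]=\E[h_1z]$ and $S=\E[h_1\,v\cdot z]=\psi_1\|\mu\|$. Since $\|\mu\|\le1$, we have $\psi_1\ge S\ge\gamma\sqrt{2/\pi}$.

\begin{lemma}\label{lem:grow}
Let $l=\lceil L^5\rceil$ and $J=2l+1$. If $Jj\le k'$, then $\psi_{Jj}\ge L\psi_j$.
\end{lemma}
\begin{proof}
Let $p(t)=(t-\sqrt l)^{2l}$. For $t\ge-L^2$ we have $p(t)\le l^le^{2L^2\sqrt l+t^2/4}$. This is immediate for $t\le2\sqrt l$, and follows from $\ln(x-1)\le x^2/8$ for $t=x\sqrt l$ with $x\ge2$. For $t\le-\sqrt l$ we have $p(t)\ge4^ll^l$. Hence, as $L\to\infty$,
\[
\E[p(t)(t+L^2)_+]\le l^le^{o(l)},\qquad \E[p(t)(t+L^2)_-]\ge l^l4^le^{-l/2-o(l)} .
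\]
For large $L$, the first is at most $\gamma$ times the second.

Let $a=\Pi_jv/\psi_j$, $Z=\E[h_0p(a\cdot z)]$ and $g=\E[h_0p(a\cdot z)z]$. Since $\gamma\le h_0\le1$, the comparison above gives $g\cdot a\le-L^2Z$. By (a), $g\in V_{Jj}$ and $g\cdot v=\E[h_1p(a\cdot z)\,v\cdot z]\ge0$.

The vector $e=\Pi_{Jj}v-\Pi_jv$ is orthogonal to $a$. So $e\cdot z$ is still Gaussian under the law proportional to $p(a\cdot z)\varphi$. Reweighting that law by $h_0$ gives a density of at most $1/\gamma$, and (b) yields $g\cdot e\le\sqrt{2L}\,\|e\|Z$. Therefore
\[
0\le g\cdot v=\psi_j\,g\cdot a+g\cdot e\le Z\big(-L^2\psi_j+\sqrt{2L}\,\psi_{Jj}\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\Sigma_i=\E[h_izz^\top]/\E h_0$, $a_j=\Pi_jv/\psi_j$ and $v_j=\Pi_jv-\Pi_{j-1}v$. For $2\le j\le k'$,
\[
a_j^\top\Sigma_0a_j\le CL\,(\psi_1+\|v_j\|)/\psi_j .
\]
\end{lemma}
\begin{proof}
The density $h_0/\E h_0$ is at most $1/\gamma$. So $\|\mu\|\le\sqrt{2L}\,\E h_0$ by (b). Also $\|\Sigma_0\|\le CL$, by Jensen's inequality applied to $\exp((e\cdot z)^2/4)$ for unit $e$.

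The function $h_1\,v\cdot z/S$ is a probability density whose second moment is at most $S^{-2}$. Thus (b) gives $\|\Sigma_1v\|\le C\sqrt L\,S/\E h_0\le CL\psi_1$. By (a), $\Sigma_0\Pi_{j-1}v=\Sigma_1\Pi_{j-1}v\in V_j$. Consequently
\[
(\Pi_jv)^\top\Sigma_0\Pi_jv=v^\top\Sigma_1\Pi_{j-1}v+(\Pi_jv)^\top\Sigma_0v_j\le CL\psi_j(\psi_1+\|v_j\|).\qedhere
\]
\end{proof}

Let $r$ be the largest integer with $J^{4r}\le k'$. Then $\ln k\le C(r+1)\ln L$, so we may assume $r\ge2$. Observe that
\[
\sum_{j=2}^{k'}\frac{\|v_j\|^2}{\psi_j^2}=\sum_{j=2}^{k'}\Big(1-\frac{\psi_{j-1}^2}{\psi_j^2}\Big)\le\ln\frac1{\psi_1^2}\le3L .
\]
For each $i=r,\dots,2r-1$ we can therefore choose $j_i\in(J^{2i},2J^{2i}]$ with $\|v_{j_i}\|/\psi_{j_i}\le\sqrt{3L}\,J^{-i}\le L^{-2r}$. Lemma~\ref{lem:grow} gives $\psi_1/\psi_{j_i}\le L^{-2r}$. By Lemma~\ref{lem:thin}, $a_{j_i}^\top\Sigma_0a_{j_i}\le L^{-r}$.

Since $j_{i+1}\ge Jj_i$, Lemma~\ref{lem:grow} also gives $a_{j_i}\cdot a_{j_{i'}}=\psi_{j_i}/\psi_{j_{i'}}\le L^{-(i'-i)}$ for $i<i'$. So the Gram matrix of these $r$ unit vectors has all eigenvalues at least $\frac12$.

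Consider the event $\sum_i(a_{j_i}\cdot z)^2\le2rL^{-r}$. By Markov's inequality, it has probability at least $\frac12$ under the density $h_0/\E h_0$. Its Gaussian probability is thus at least $\gamma/2$. On the other hand, the Gaussian vector $(a_{j_i}\cdot z)_i$ has density at most $1$, and a ball of radius $\sqrt{2r}\,L^{-r/2}$ in $\R^r$ has volume at most $(CL^{-r/2})^r$. Hence $e^{-L}/2\le(CL^{-r/2})^r$, which gives $r^2\ln L\le CL$. Therefore $\ln k\le C\sqrt{L\ln L}$.\qed

\section{Log-concave Distributions: Proof of Theorem~\ref{thm:lc}}\label{app:lc}

Only the last two lines of \certify\ and the sample size $n$ change. All expectations are over $z\sim\nu$, which satisfies~\eqref{eq:nu}. Let $\rho(t)=1/(1+e^{-t})$. For $|f|\le1$ and a small constant $\alpha$, consider
\begin{equation}\label{eq:gd}
a_0=0,\qquad a_{i+1}=a_i-\alpha\,\E[f(z)\rho(a_i\cdot z)z].
\end{equation}
This is gradient descent on the $C$-smooth function $G(a)=\E[f\ln(1+e^{a\cdot z})]$.

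If $f\in\F_0$, then $1\ge G(0)\ge G(a_i)\ge\gamma\E(a_i\cdot z)_+\ge c\gamma\|a_i\|$. So all iterates have norm at most a constant $B$.

If $f\in\F_1$, each step decreases $v\cdot a_i$ by at least $\frac12\alpha\gamma\,\E[|v\cdot z|\one\{a_i\cdot z\ge0\}]$. This is at least a positive constant, because $\PP(a_i\cdot z\ge0)\ge c$ and $v\cdot z$ has bounded density. So $\|a_k\|\ge B+3$ for some $k$ that depends only on $\eta$.

Let $a_i'$ be the iterates of~\eqref{eq:gd} with the true conditional mean $h$ in place of $f$ and a polynomial $p$ in place of $\rho$. The update map in~\eqref{eq:gd} is $C$-Lipschitz, and $\|a_i\|\le Ck$ for $i\le k$. At any point $a$, the two update maps differ by at most
\[
C\|h-f\|_{L^2(\nu)}+C\|(p-\rho)(a\cdot z)\|_{L^2(\nu)} .
\]
For any $c',\varepsilon'>0$, Bernstein's weighted approximation theorem~\cite{Lub07} provides $p$ with $|p(t)-\rho(t)|\le\varepsilon'e^{c'|t|}$ on $\R$. By~\eqref{eq:nu}, we can thus make the second term an arbitrarily small constant, uniformly over $\|a\|\le Ck+1$ and over $\nu$. By Lemma~\ref{lem:band}, a suitable choice of $b$ and $c_0$ does the same for the first term. Induction on $i$ then gives $\|a_k'-a_k\|\le1$. Hence $\|a_k'\|\le B+1$ if $\theta\le c_0\epsilon$, and $\|a_k'\|\ge B+2$ if $\epsilon\le\theta\le\pi-\epsilon$.

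Now define tree moments using $A_j(z)=z^{\otimes j}$. These tensors satisfy the hypothesis of Lemma~\ref{lem:est}, by~\eqref{eq:nu} and H\"older's inequality. Expanding $p$ shows that $a_k'$ is a finite linear combination of the vectors $\mu_T$, with coefficients depending only on $\eta$. So $\|a_k'\|^2$ is a fixed linear combination of the $\tau_T$ with $|T|\le m'$, for some $m'=m'(\eta)$. By Lemma~\ref{lem:est}, $O(d^{1-1/m'}\ln\frac2{\delta'})$ labels suffice to estimate it within $\frac12$ with probability $1-\delta'/3$. Accept if the estimate is at most $(B+\frac32)^2$.

This gives Theorem~\ref{thm:certify} with $m'$ in place of $m$. The proof of Theorem~\ref{thm:main} then applies after rescaling $\epsilon$ by a constant.\qed

\end{document}
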